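# The Mode Limit of Order-p Means: Rates of Convergence and a Dimension-Free Bound for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $-d<p<0$, an order-$p$ mean of a density on $\mathbb R^d$ maximises the expected $p$-th power of the distance to the data. Welk proved that for a piecewise continuous density on the real line with a unique mode, these means tend to the mode as $p\to-1$. He expected the same in $\mathbb R^d$ as $p\to-d$. We prove this for all bounded densities with a well-separated mode, and we make the limit quantitative. Put $s=p+d$. If the drop of the density near such a mode is comparable to the $\beta$-th power of the distance, the error is $O(s^{1/(\beta-1)})$ for $\beta>1$, exponentially small in $1/s$ for $\beta=1$, and eventually zero for $\beta<1$. These orders are attained. Our main result is non-asymptotic: for every log-concave density $\gamma$ in any dimension and every $0<s<1$, each order-$p$ mean $\mu$ satisfies $\gamma(\mu)\ge e^{-s/(1-s)}\max\gamma$. For $d\ge2$, the constant $s/(1-s)$ cannot be lowered below $s$. For $d=1$, we determine the best constant. A corresponding bound holds for bounded $\kappa$-concave densities with $\kappa\ge-1/(1+s)$, which may have heavy tails.

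*Keywords:* order-$p$ means, mode, log-concave density, Riesz potential.

## 1. Introduction

Given a probability density $\gamma$ on $\mathbb R^d$ and a real parameter $p>-d$, $p\ne0$, an order-$p$ mean of $\gamma$ is a minimiser of

$$E_{p,\gamma}(\mu)=\operatorname{sgn}(p)\int_{\mathbb R^d}|\mu-y|^p\,\gamma(y)\,\mathrm dy . \tag{1}$$

The choices $p=2$ and $p=1$ give the arithmetic mean and the spatial median. For finitely many data the mode arises as $p\to0$ (Barral Souto 1938), but Fréchet (1948) showed that this fails for densities. Welk and Weickert (2019, 2021) introduced negative exponents on the real line in their study of image filters.

**The mode limit.** Welk (n.d., Proposition 2) proved that the order-$p$ means of a piecewise continuous density on $\mathbb R$ with a unique mode converge to that mode as $p\to-1$. He also formulated the expected analogue for $p\to-d$ in $\mathbb R^d$, which he left for future work. The result gives no rate of convergence, and no information about a mean with a fixed exponent.

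**Goals of this work.** We strengthen the mode limit in three steps, each valid in every dimension. Throughout, $s=p+d$.

1. The limit holds for every bounded measurable density with a well-separated mode (Proposition 2).
2. If the drop of the density near that mode is bounded above and below by multiples of a power of the distance, we find the optimal order of convergence (Theorem 3). At a cusp, the mean *equals* the mode for all sufficiently small $s$.
3. For every log-concave density and every $0<s<1$, each order-$p$ mean satisfies
$$\gamma(\mu)\ \ge\ \exp\Big(-\frac{s}{1-s}\Big)\max\gamma . \tag{2}$$
Theorem 8 states this for a wider concavity class.

The last step is our main result. It needs no smoothness and no uniqueness of the mode, and its constant depends neither on the dimension nor on the density. For $d\ge2$, the worst case of $\ln(\max\gamma/\gamma(\mu))$ over log-concave densities lies between $s$ and $s/(1-s)$. Thus (2) is optimal to first order as $s\to0$. We derive it from an inequality along rays (Proposition 7): in every direction, the density at the mean dominates the density along the ray in a weighted sense.

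**Structure of the paper.** Section 2 fixes notation and discusses earlier work. The results are proved in Section 3, with one approximation argument deferred to Appendix A. Section 4 gives examples that show their sharpness, and Section 5 summarises.

## 2. Order-p means in $\mathbb R^d$

From now on $0<s<1$ and $p=s-d$. For $d=1$ this is the whole range $-1<p<0$. We write $B(x,r)$ for the open ball, $S$ for the unit sphere, $\mathrm d\theta$ for its surface measure (counting measure if $d=1$), and $\sigma$ for its total mass.

### 2.1. Definition and basic identities

**Definition 1.** Let $\gamma$ be a bounded density on $\mathbb R^d$, and put $M=\operatorname{ess\,sup}\gamma$. The set $\mathcal M_p(\gamma)$ of *order-$p$ means* consists of the maximisers of

$$U(x)=-E_{p,\gamma}(x)=\int k(y-x)\,\gamma(y)\,\mathrm dy,\qquad k(y)=|y|^{s-d}. \tag{3}$$

The restrictions of $k$ to the unit ball and to its complement each belong to some $L^q$ with $1<q<\infty$, and $\gamma$ belongs to all these spaces. Hence $U$ is positive, continuous and vanishes at infinity, so $\mathcal M_p(\gamma)$ is nonempty. Our statements hold for each of its elements.

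The means are equivariant under similarities of $\mathbb R^d$. They do not change when $\gamma$ is multiplied by a positive constant, so we drop the normalisation where convenient.

For $|y|\ge2|x|$, Taylor's formula gives

$$|k(y-x)-k(y)|\le C_d\,|x|\,|y|^{s-d-1}, \tag{4}$$

$$\big|k(y-x)-k(y)-(d-s)(x\cdot y)|y|^{s-d-2}\big|\le C_d\,|x|^2|y|^{s-d-2}, \tag{5}$$

where $C_d$ depends only on $d$. Since $s<1$, the function $y\mapsto k(y-x)-k(y)$ is integrable. It changes sign under $y\mapsto x-y$, so its integral is zero. Therefore, for every constant $a$,

$$U(x)-U(0)=\int\big(\gamma(y)-a\big)\big(k(y-x)-k(y)\big)\,\mathrm dy . \tag{6}$$

### 2.2. Concavity classes

For $\lambda>0$ put $\ln_\kappa\lambda=(\lambda^\kappa-1)/\kappa$ if $\kappa\neq0$, and $\ln_0\lambda=\ln\lambda$. This quantity is nondecreasing in $\kappa$.

A density $\gamma$ is *$\kappa$-concave* if the set $\{\gamma>0\}$ is convex and $\ln_\kappa\gamma$ is concave on it. The condition weakens as $\kappa$ decreases, and $\kappa=0$ is log-concavity. The Student density with $\nu$ degrees of freedom on $\mathbb R^d$ is $\kappa$-concave for $\kappa=-1/(d+\nu)$.

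We always use the upper semicontinuous version of a $\kappa$-concave density and denote the interior of $\{\gamma>0\}$ by $K$. Then $\gamma$ is locally Lipschitz on $K$ and vanishes outside $\overline K$, and its supremum equals its essential supremum. For the underlying facts on convex functions, see Rockafellar (1970).

We need the following endpoint case of the inequality of Borell (1975) and Brascamp and Lieb (1976); see also Gardner (2002, Theorem 10.1).

**Borell–Brascamp–Lieb inequality.** *Let $0<\lambda<1$, and let $f,g,h\ge0$ be integrable on $\mathbb R$. Suppose that*
$$h\big((1-\lambda)a+\lambda b\big)\ge\Big(\frac{1-\lambda}{f(a)}+\frac{\lambda}{g(b)}\Big)^{-1}$$
*whenever $f(a)g(b)>0$. Then $\int h\ge\min\{\int f,\int g\}$.*

### 2.3. Earlier work

Up to a constant, $U$ is the Riesz potential of order $s$. For uniform densities on bodies, its maximisers are the radial centres of Moszyńska (2000) and the generalised centres of O'Hara (2012). O'Hara located them by the method of moving planes, and our Lemma 5 uses a reflection of that kind.

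It is known that normalised Riesz potentials recover the density pointwise as $s\to0$; see Calef and Hardin (2009) and the work of Hinz cited there. Our Lemma 1 is a short variation on this fact. Bassett and Deride (2019) study the qualitative convergence of Bayes estimators under shrinking zero–one losses to the mode.

The closest classical relative of (2) concerns $p=2$. Fradelizi (1997) proved that a log-concave density is at least $e^{-d}\max\gamma$ at its arithmetic mean.

Our proof of (2) draws on the convex bodies that Ball (1988) attached to log-concave functions, which Bobkov (2010) extended to $\kappa<0$. Recently Langharst (2026) proved their convexity for exponents in $(-1,0)$, for log-concave functions with their maximum at the base point. The Hessian argument in Lemma 6 is his. We observe that it survives at an arbitrary interior base point if a positive part is taken, and under weaker concavity. The freedom of the base point is essential here, because an order-$p$ mean is in general not a mode.

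## 3. The mode limit

### 3.1. Convergence for bounded densities

**Definition 2.** A point $m$ is a *well-separated mode* of a bounded density $\gamma$ if
$$\operatorname*{ess\,sup}_{|x-m|>\varepsilon}\gamma(x)<M\qquad\text{for every }\varepsilon>0 .$$

**Remark 1.** This covers the setting of Welk (n.d., Proposition 2), with $\gamma$ taken equal to the larger one-sided limit at each jump. There, $m$ is a local maximum, and all other local maxima have values below $\gamma(m)-\tau$ for some $\tau>0$.

Indeed, $\gamma(a)<\gamma(m)$ for $a>m$ close to $m$. Suppose that $\gamma(x)>\max\{\gamma(a),\gamma(m)-\tau\}$ for some $x>a$. By integrability there is $b>x$ with $\gamma(b)<\gamma(x)$, and maximising over $[a,b]$ produces a forbidden local maximum. The same argument applies to the left of $m$.

**Lemma 1.** *Let $\gamma$ be a bounded density, $0\le t<M$ and $\varepsilon>0$. For all sufficiently small $s$ and every $\mu\in\mathcal M_p(\gamma)$, the set $\{\gamma>t\}\cap B(\mu,\varepsilon)$ has positive measure.*

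*Proof.* Fix $t'\in(t,M)$. By Lebesgue's differentiation theorem there are $x_0$ and $\rho>0$ such that $\int_{B(x_0,r)}\gamma\ge t'\sigma r^d/d$ for all $r\le\rho$. Since $k(y)=(d-s)\int_{|y|}^\infty r^{s-d-1}\,\mathrm dr$,

$$\frac s\sigma\,U(x_0)=\frac{s(d-s)}{\sigma}\int_0^\infty r^{s-d-1}\int_{B(x_0,r)}\gamma(y)\,\mathrm dy\,\mathrm dr\ \ge\ \Big(1-\frac sd\Big)t'\rho^s .$$

If $\gamma\le t$ almost everywhere on $B(x,\varepsilon)$, then

$$\frac s\sigma\,U(x)\le t\varepsilon^s+\frac s\sigma\,\varepsilon^{s-d}.$$

As $s\to0$, the two bounds tend to $t'$ and $t$, and the second does not depend on $x$. So for small $s$ no such $x$ maximises $U$. □

**Proposition 2.** *If a bounded density $\gamma$ on $\mathbb R^d$ has a well-separated mode $m$, then*
$$\sup_{\mu\in\mathcal M_p(\gamma)}|\mu-m|\to0\qquad\text{as }p\to-d .$$

*Proof.* Apply Lemma 1 with $t=\operatorname{ess\,sup}_{|x-m|>\varepsilon}\gamma(x)$. It gives $|\mu-m|\le2\varepsilon$ for small $s$. □

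### 3.2. Rates of convergence

We now assume that, for some $\beta,c_0,C_0>0$ and almost all $x$,

$$c_0\,\omega(|x-m|)\le M-\gamma(x)\le C_0\,\omega(|x-m|),\qquad \omega(u)=\min\{u,1\}^\beta. \tag{7}$$

Equivalently, $m$ is a well-separated mode and $M-\gamma(x)$ is comparable to $|x-m|^\beta$ near $m$. The density may have discontinuities and other local maxima.

**Theorem 3.** *Let $\gamma$ be a bounded density on $\mathbb R^d$ satisfying (7). There are $s_0>0$, $C<\infty$ and $q\in(0,1)$ such that, for $0<s<s_0$, every $\mu\in\mathcal M_p(\gamma)$ satisfies*

$$\begin{cases}\mu=m, & \text{if }\beta<1,\\ |\mu-m|\le q^{1/s}, & \text{if }\beta=1,\\ |\mu-m|\le C\,s^{1/(\beta-1)}, & \text{if }\beta>1.\end{cases}$$

*Proof.* Let $m=0$, $D=M-\gamma$ and $s\le\frac12$. The letters $c,C$ denote positive constants independent of $s$ and $x$, which may change from line to line. For $0<r=|x|\le\frac12$, identity (6) with $a=M$ gives

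$$U(x)-U(0)=-I_1+I_2-I_3, \tag{8}$$

where
$$I_1=\int_{|y|<2r}D(y)k(y-x)\,\mathrm dy,\qquad I_2=\int_{|y|<2r}D(y)k(y)\,\mathrm dy,$$
$$I_3=\int_{|y|\ge2r}D(y)\big(k(y-x)-k(y)\big)\,\mathrm dy .$$

The domain of $I_1$ contains $B(x,r/2)$, where $D\ge c_0(r/2)^\beta$, and is contained in $B(x,3r)$. Together with (4) and (7), this yields

$$c\,\frac{r^{\beta+s}}s\le I_1\le C\,\frac{r^{\beta+s}}s,\qquad 0\le I_2\le Cr^{\beta+s},\qquad |I_3|\le Cr\big(1+J(r)\big), \tag{9}$$

with $J(r)=\int_r^1u^{\beta+s-2}\,\mathrm du$. For small $s$ we have $I_2\le I_1/2$, and so

$$U(x)-U(0)\le-c\,\frac{r^{\beta+s}}{s}+Cr\big(1+J(r)\big). \tag{10}$$

Let $\mu\ne0$ be an order-$p$ mean and $r=|\mu|$. By Proposition 2, $r\le\frac12$ for small $s$. Since $U(\mu)\ge U(0)$, there is a constant $A$ with

$$r^{\beta+s-1}\le As\big(1+J(r)\big). \tag{11}$$

If $\beta<1$ and $s\le(1-\beta)/2$, then $1+J(r)\le Cr^{\beta+s-1}$. Thus (11) gives $1\le Cs$, which is impossible for small $s$.

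If $\beta=1$, then $J(r)=(1-r^s)/s$, and (11) becomes $r^s\le A(1+s)/(1+A)$. For $As\le\frac12$ this is at most $q=(A+\frac12)/(A+1)$.

If $\beta>1$, then $J(r)\le1/(\beta-1)$, and so $r\le(Cs)^{1/(\beta-1+s)}$. The ratio of this bound to $(Cs)^{1/(\beta-1)}$ tends to $1$, because $s\ln s\to0$. □

### 3.3. A dimension-free bound

In this subsection $s\in(0,1)$ is fixed. We call a density *admissible* if it is bounded and $\kappa$-concave for some $\kappa\ge-1/(1+s)$. In that case

$$W=\gamma^{-1/(1+s)}$$

is a lower semicontinuous convex function with values in $[w_0,\infty]$, where $w_0=M^{-1/(1+s)}>0$. All log-concave densities are admissible, and so are all Student densities when $d\ge2$.

For $x\in K$ and $z\in\mathbb R^d$, define

$$N_x(z)=\int_0^\infty\big(\gamma(x)-\gamma(x+rz)\big)\,r^{s-2}\,\mathrm dr. \tag{12}$$

The integral converges absolutely, because $|\gamma(x+y)-\gamma(x)|\le L\min\{|y|,1\}$ for some $L$. The function $N_x$ is positively homogeneous of degree $1-s$. It is continuous by dominated convergence, since a ray from $x$ meets $\partial K$ at most once.

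We will show that $N_\mu\ge0$ at every order-$p$ mean $\mu$. We begin with a standard fact about cones.

**Lemma 4.** *A nonempty open convex cone $\Gamma\ne\mathbb R^d$ contains a unit vector $e$ with $e\cdot y\ge0$ for all $y\in\overline\Gamma$.*

*Proof.* Let $\Gamma^*=\{v: v\cdot y\ge0\text{ for all }y\in\Gamma\}$. If $\Gamma$ and $\Gamma^*$ were disjoint, separation would give $a\ne0$ with $a\cdot y\ge0\ge a\cdot v$ for all $y\in\Gamma$ and $v\in\Gamma^*$. Then $a\in\Gamma^*$, so $|a|^2\le0$, a contradiction. Since $0\notin\Gamma$, a common element can be normalised. □

**Lemma 5.** *Let $\gamma$ be admissible and $\mu\in\mathcal M_p(\gamma)$. Then $\mu\in K$, and*

$$\int_S\theta\,N_\mu(\theta)\,\mathrm d\theta=0. \tag{13}$$

*Proof.* Let $\mu=0$, and suppose that $0\notin K$. Apply Lemma 4 to $\bigcup_{\lambda>0}\lambda K$. We obtain a unit vector $e$ and $\rho>0$ such that $\rho e\in K$ and $\gamma=0$ on $\{y\cdot e<0\}$.

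Choose $\delta>0$ and $w_1<\infty$ with $W\le w_1$ on $B(\rho e,\delta)$. For $|y|<\delta$ and $0\le\lambda\le\rho$, convexity on the segment from $y$ to $y+\rho e$ gives $W(y+\lambda e)\le W(y)+\lambda w_1/\rho$. The map $w\mapsto w^{-1-s}$ is decreasing and Lipschitz on $[w_0,\infty)$. Hence, for some $L$,

$$\gamma(y+\lambda e)\ge\gamma(y)-L\lambda\qquad(|y|<\delta,\ 0\le\lambda\le\rho). \tag{14}$$

For small $t>0$ write
$$U(2te)-U(0)=\int\gamma\,\Delta_t,\qquad \Delta_t(y)=k(y-2te)-k(y).$$
The function $\Delta_t$ is positive where $y\cdot e>t$, and it changes sign under the reflection $y^*=y+2(t-y\cdot e)e$. The slab $0\le y\cdot e\le2t$ therefore contributes

$$\int_{0\le y\cdot e\le t}\big(\gamma(y^*)-\gamma(y)\big)\,|\Delta_t(y)|\,\mathrm dy.$$

For $|y|<\delta$, the integrand is at least $-2Lt\,k(y)$, by (14) and $|\Delta_t(y)|\le k(y)$. For $|y|\ge\delta$, it is at least $-Ct|y|^{s-d-1}$, by (4). So it is bounded below by $-t$ times a fixed integrable function. The domain shrinks to a null set, so the slab contributes at least $-o(t)$.

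On the remaining half-space, Fatou's lemma gives

$$\liminf_{t\to0}\frac1t\int_{y\cdot e>2t}\gamma\,\Delta_t\ \ge\ 2(d-s)\int_{y\cdot e>0}\gamma(y)\,(y\cdot e)\,|y|^{s-d-2}\,\mathrm dy>0 .$$

Thus $U(2te)>U(0)$ for small $t$. This contradiction shows that $0\in K$.

Now use (6) with $a=\gamma(0)$ and the bound $|\gamma(y)-\gamma(0)|\le L\min\{|y|,1\}$. The region $|y|<2|x|$ contributes $O(|x|^{1+s})$, both to (6) and to the linear term below. On its complement, the remainder in (5) also contributes $O(|x|^{1+s})$. Consequently

$$U(x)-U(0)=(d-s)\,x\cdot\int\big(\gamma(y)-\gamma(0)\big)\,y\,|y|^{s-d-2}\,\mathrm dy+O(|x|^{1+s}).$$

The integral vanishes because $0$ is a maximiser. In polar coordinates, this is (13). □

The next lemma extends Langharst (2026, Theorem 1), in the range of negative exponents, and follows his method.

**Lemma 6.** *Let $\gamma$ be admissible and $x\in K$. Then $\varphi=(\max\{N_x,0\})^{1/(1-s)}$ is convex on $\mathbb R^d$.*

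*Proof.* Let $x=0$ and $N=N_0$. Convexity is preserved under pointwise limits. By Appendix A we may therefore assume that $W$ is finite and smooth, and that $\gamma$ and its first two derivatives are $O((1+|y|)^{-2})$.

Fix $z\ne0$ and put

$$F(y)=\int_0^\infty r^s\gamma(y+rz)\,\mathrm dr .$$

Differentiation under the integral sign shows that $F$ is $C^2$, that $N$ is $C^2$ away from $0$, and that

$$A:=\nabla^2N(z)=-\int_0^\infty r^s\,\nabla^2\gamma(rz)\,\mathrm dr=-\nabla^2F(0).$$

The reciprocal of the integrand of $F$ is $W(y+rz)^{1+s}r^{-s}$. It is jointly convex in $(y,r)$ for $r>0$, because $(w,r)\mapsto w^{1+s}r^{-s}$ is convex on $(0,\infty)^2$ and increasing in $w$. The Borell–Brascamp–Lieb inequality gives

$$F\big((1-\lambda)y_0+\lambda y_1\big)\ge\min\{F(y_0),F(y_1)\}.$$

So the restriction of $F$ to a line has no strict local minimum. It follows that $v\cdot Av\ge0$ whenever $v\perp\nabla F(0)$. In particular, $A$ is not negative definite on any two-dimensional subspace.

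Suppose now that $N(z)>0$, and put $g=\nabla N(z)$. Euler's relations for the homogeneous function $N$ give

$$g\cdot z=(1-s)N(z)>0,\qquad Az=-sg,\qquad z\cdot Az<0 .$$

If $v\perp g$, then $v\cdot Az=0$. Hence $v\cdot Av\ge0$, since otherwise $A$ would be negative definite on the plane spanned by $z$ and $v$.

The Hessian of $\varphi$ at $z$ is a positive multiple of

$$H=A+\frac{s}{(1-s)N(z)}\,gg^{\mathsf T}.$$

We have $Hz=0$, and $v\cdot Hv=v\cdot Av\ge0$ for $v\perp g$. Since $\mathbb R^d=\mathbb Rz\oplus g^\perp$, the matrix $H$ is positive semidefinite. Thus $\varphi$ is locally convex on the open set $\{\varphi>0\}$.

Finally, restrict $\varphi$ to a segment, and let $\ell\ge0$ be the affine function with the same end values. Suppose that $\varphi-\ell$ has a positive maximum, and take the first point where it is attained. This point is interior and satisfies $\varphi>0$. Near it, $\varphi-\ell$ is convex with an interior maximum, hence constant. This contradicts the choice of the point, so $\varphi\le\ell$. □

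**Proposition 7.** *Let $\gamma$ be admissible and $\mu\in\mathcal M_p(\gamma)$. Then*

$$\int_0^\infty\big(\gamma(\mu)-\gamma(\mu+rz)\big)\,r^{s-2}\,\mathrm dr\ \ge\ 0\qquad\text{for every }z\in\mathbb R^d. \tag{15}$$

*Proof.* Let $\mu=0$ and $N=N_0$. The function $\varphi$ of Lemma 6 is convex and positively homogeneous of degree one, hence subadditive. The set

$$Z=\{N\le0\}=\{\varphi=0\}$$

is a closed convex cone.

We first check that $Z\ne\mathbb R^d$. Since $W$ has a subgradient at $0$, we have $\gamma\le\gamma(0)$ on a half-space whose boundary contains $0$. If $N\le0$ on this half-space, then $\gamma=\gamma(0)>0$ almost everywhere on it. This contradicts integrability.

Suppose that (15) fails. By continuity of $N$, the cone $Z$ then has nonempty interior $\Gamma$, and $Z=\overline\Gamma$. Lemma 4 gives a unit vector $e\in\Gamma$ with $e\cdot y\ge0$ for all $y\in Z$.

For $\theta\in S$ with $\theta\cdot e>0$, let $\theta'=\theta-2(\theta\cdot e)e$. Since $\theta'\cdot e<0$, we have $\theta'\notin Z$, that is, $N(\theta')>0$. By subadditivity,

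$$\varphi(\theta)\le\varphi(\theta')+2(\theta\cdot e)\,\varphi(e)=\varphi(\theta').$$

Hence $N(\theta)\le N(\theta')$. On $\Gamma\cap S$ the inequality is strict, because there $N(\theta)\le0<N(\theta')$. This set has positive measure and lies in $\{\theta\cdot e>0\}$. Therefore

$$e\cdot\int_S\theta\,N(\theta)\,\mathrm d\theta=\int_{\theta\cdot e>0}(\theta\cdot e)\big(N(\theta)-N(\theta')\big)\,\mathrm d\theta<0,$$

which contradicts (13). □

**Theorem 8.** *Let $d\ge1$, $0<s<1$, $p=s-d$ and $-1/(1+s)\le\kappa\le1$. For every bounded $\kappa$-concave density $\gamma$ on $\mathbb R^d$ and every $\mu\in\mathcal M_p(\gamma)$,*

$$\ln_\kappa\frac{M}{\gamma(\mu)}\le\frac{s}{1-s}. \tag{16}$$

*In particular, $\gamma(\mu)\ge e^{-s/(1-s)}M$ if $\gamma$ is log-concave, and $\gamma(\mu)\ge(1-s)M$ if $\gamma$ is concave on its support.*

*Proof.* By Lemma 5 we may assume $\mu=0$ and $\gamma(0)=1$. Take $z$ with $\gamma(z)\ge1$, and put $t=\ln_\kappa\gamma(z)$. For $0\le r\le1$, the bound $\ln_\kappa\lambda\le\lambda-1$ and concavity give

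$$\gamma(rz)-1\ge\ln_\kappa\gamma(rz)\ge rt .$$

For $r>1$ we use only $\gamma(rz)\ge0$. Then (15) yields

$$0\le-t\int_0^1r^{s-1}\,\mathrm dr+\int_1^\infty r^{s-2}\,\mathrm dr=-\frac ts+\frac1{1-s}.$$

Taking the supremum over $z$ proves (16). □

### 3.4. Further consequences

Since $\ln_\kappa\lambda\ge1-1/\lambda$ for $\kappa\ge-1$, every admissible density satisfies

$$\gamma(\mu)\ge\frac{1-2s}{1-s}\,M .$$

**Distance to the mode.** Under strong log-concavity, Proposition 7 also bounds the distance to the mode independently of the dimension.

**Proposition 9.** *Let $\gamma=e^{-V}$ be a density on $\mathbb R^d$, where $V$ may take the value $+\infty$ and $V(x)-\frac\alpha2|x|^2$ is convex for some $\alpha>0$. Let $m$ be its mode. For $0<s<1$ and every $\mu\in\mathcal M_p(\gamma)$,*

$$|\mu-m|^2\le\frac s\alpha\cdot\frac{1+s}{1-s}.$$

*Proof.* Let $\mu=0$ and $V(0)=0$. Since $m$ minimises $V$, strong convexity gives $V(m)\le-\frac\alpha2|m|^2$. For $0\le r\le1$ it also gives

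$$V(rm)\le rV(m)-\tfrac\alpha2\,r(1-r)|m|^2\le-\alpha|m|^2\big(r-\tfrac12r^2\big).$$

Thus $\gamma(rm)-1\ge\alpha|m|^2(r-\frac12r^2)$. Inserting this in (15) with $z=m$, we obtain

$$\alpha|m|^2\,\frac{2+s}{2s(1+s)}\le\frac1{1-s},$$

which implies the claim. □

**The real line.** For $d=1$, the best constant for log-concave densities can be identified exactly.

**Proposition 10.** *Let $d=1$ and $-1<p<0$. The standard exponential density has a unique order-$p$ mean $t_s$. Every log-concave density $\gamma$ satisfies*
$$\gamma(\mu)\ge e^{-t_s}M\qquad\text{for all }\mu\in\mathcal M_p(\gamma),$$
*with equality for the exponential density. Moreover, $t_s\le s/(2(1-s))$, and $t_s/s\to\frac12$ as $s\to0$.*

*Proof.* The function

$$Q(t)=\int_t^\infty e^{-u}u^{s-2}\,\mathrm du-2\int_0^t\sinh(u)\,u^{s-2}\,\mathrm du$$

decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. For the exponential density, Lemma 5 says that $\mu>0$ and $Q(\mu)=0$. So its mean $t_s$ is the unique zero of $Q$.

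For a general log-concave density, let $\mu=0$ and $\gamma(0)=1$. Suppose that $t=\ln\gamma(z)>0$ for some $z$. After scaling and reflection we may take $z=-t$. Log-concavity gives $\gamma(-u)\ge e^u$ for $0<u<t$, and $\gamma(u)\le e^{-u}$ for $u>0$. By (13),

$$0=\int_0^\infty\big(\gamma(u)-\gamma(-u)\big)u^{s-2}\,\mathrm du\le Q(t).$$

Hence $t\le t_s$, which proves the inequality.

After the substitution $u=t_sr$, the equation $Q(t_s)=0$ reads

$$2\int_0^1\sinh(t_sr)\,r^{s-2}\,\mathrm dr=\int_1^\infty e^{-t_sr}r^{s-2}\,\mathrm dr .$$

The left side is at least $2t_s/s$, and the right side is at most $1/(1-s)$. This gives the bound on $t_s$, and in particular $t_s\to0$ as $s\to0$. The left side is then $(2t_s/s)(1+O(t_s^2))$, while the right side tends to $1$. □

## 4. Demonstrations of sharpness

All densities in this section are given without normalisation.

### 4.1. A tilted peak

The orders in Theorem 3 are attained in every dimension. For $\beta\ge1$, let

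$$\gamma=1-D,\qquad D(y)=\min\Big\{1,\ |y|^\beta\Big(1-\frac{y_1}{2|y|}\Big)\Big\},\qquad D(0)=0 .$$

This function has compact support and satisfies (7) with $m=0$. For $y_1>0$ we have $D(-y)\ge D(y)$. If in addition $|y|\le\frac12$, the difference equals $|y|^{\beta-1}y_1$.

Let $s\le\frac12$ and $0<t\le\frac14$, and apply (8) at $x=te_1$, where $e_1$ is the first unit vector. Expand $I_3$ by (5), pairing $y$ with $-y$ in the linear term. With $b=\min\{\beta,\frac32\}$ we have $\omega(u)u^s\le u^b$ for all $u>0$. The remainder is therefore at most $Ct^2\int_{2t}^\infty u^{b-3}\,\mathrm du\le Ct^b$. Using (9) for $I_1$ and $I_2$, we obtain

$$\frac{U(te_1)-U(0)}{t}\ \ge\ c\int_{2t}^{1/2}u^{\beta+s-2}\,\mathrm du-C\,\frac{t^{\beta+s-1}}s-Ct^{b-1}. \tag{17}$$

On the other hand, (10) shows that for small $s$ every order-$p$ mean satisfies

$$U(te_1)-U(0)\le U(\mu)-U(0)\le C|\mu|\Big(1+\frac1{\beta+s-1}\Big). \tag{18}$$

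Fix a sufficiently small $\eta>0$.

If $\beta>1$, take $t=(\eta s)^{1/(\beta-1)}$. For small $s$, the right side of (17) is bounded below by a positive constant. Then (18) gives $|\mu|\ge c\,s^{1/(\beta-1)}$.

If $\beta=1$, take $t=\eta^{1/s}$. The right side of (17) equals $\big(c(2^{-s}-2^s\eta)-C\eta\big)/s-C$, which is at least a positive multiple of $1/s$ for small $s$. Then (18) gives $|\mu|\ge c\,\eta^{1/s}$.

### 4.2. Thin cones

Let $d\ge2$ and fix $s\in(0,1)$. We show that the constant in (16) cannot be smaller than $s$, for any $\kappa$ allowed in Theorem 8.

Let $g\ge0$ be continuous on $[0,2]$, and suppose that $t^sg(t)$ has a unique maximiser $t^*\in(0,2)$. Consider the density equal to $g(t)$ on the truncated cone

$$T_\varepsilon=\{(t,w)\in[0,2]\times\mathbb R^{d-1}:\ |w|\le\varepsilon t\}$$

and zero elsewhere. In our applications this density is admissible, so its means lie in $T_\varepsilon$ by Lemma 5. We claim that they converge to $(t^*,0)$ as $\varepsilon\to0$.

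The integral $\Lambda$ of $k$ over the cylinder $\{|w|\le1\}$ is finite, because $s<d-1$. The integral of $k(\cdot-x)$ over the cylinder $\{|w|\le R\}$ is at most $\Lambda R^s$, with equality for $x$ on the axis. Indeed, in each cross-section, a radially decreasing function has its largest integral over a ball of given radius when the ball is centred.

Fix a small $\delta>0$. For $(t,w)\in T_\varepsilon$, split the cone according to whether the first coordinate is within $\delta$ of $t$. The volume of $T_\varepsilon$ is $O(\varepsilon^{d-1})$, so uniformly in $(t,w)$,

$$\varepsilon^{-s}U(t,w)\le\Lambda\,(t+\delta)^s\max_{a\in[0,2],\,|a-t|\le\delta}g(a)+O\big(\delta^{s-d}\varepsilon^{d-1-s}\big).$$

The cone also contains $[t^*-\delta,t^*+\delta]\times\{|w|\le\varepsilon(t^*-\delta)\}$. Hence, as $\varepsilon\to0$,

$$\varepsilon^{-s}U(t^*,0)\ge\big(\Lambda-o(1)\big)(t^*-\delta)^s\min_{|a-t^*|\le\delta}g(a).$$

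Let $\varepsilon\to0$ and then $\delta\to0$. Every accumulation point $(t,0)$ of the means satisfies $t^sg(t)\ge(t^*)^sg(t^*)$, which proves the claim.

Now take $g(t)=(\max\{1-\kappa t,0\})^{1/\kappa}$, or $g(t)=e^{-t}$ if $\kappa=0$. The density is $\kappa$-concave with $M=1$, and

$$t^*=\frac{s}{1+\kappa s}\le s(1+s)<2,\qquad \ln_\kappa\frac1{g(t^*)}=s .$$

Together with Theorem 8, this gives

$$s\ \le\ \sup_{\gamma}\ \sup_{\mu\in\mathcal M_p(\gamma)}\ln_\kappa\frac{M}{\gamma(\mu)}\ \le\ \frac s{1-s}\qquad(d\ge2), \tag{19}$$

where $\gamma$ ranges over all bounded $\kappa$-concave densities on $\mathbb R^d$.

The same argument applies to $e^{-|x|^2/2}$ restricted to $T_\varepsilon$, since the factor $e^{-|w|^2/2}$ tends to $1$ uniformly. Here $\alpha=1$, the mode is $0$, and $t^*=\sqrt s$. So for $d\ge2$ the leading term $s/\alpha$ in Proposition 9 is optimal as well.

### 4.3. Unimodality is not enough

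Fix $s$, a number $L>0$ and a point $x_0$ with $|x_0|=\frac12$. For $\varepsilon<\frac12$, the density

$$\gamma=\mathbf 1_{B(0,1)}+L\,\mathbf 1_{B(x_0,\varepsilon)}$$

has convex superlevel sets. As $\varepsilon\to0$, its potential converges uniformly to that of the unit ball, whose only maximiser is $0$. For small $\varepsilon$ we therefore have $\gamma(\mu)/M=1/(1+L)$. Since $L$ is arbitrary, no bound like (2) holds for all unimodal densities.

## 5. Summary

As $p\to-d$, the order-$p$ means of a bounded density on $\mathbb R^d$ converge to its mode whenever that mode is well separated. Under the two-sided power condition (7), the convergence is algebraic, exponential or eventually exact, according to the shape of the peak.

For $-d<p<1-d$ and bounded $\kappa$-concave densities with $\kappa\ge-1/(1+p+d)$, the density at an order-$p$ mean obeys an explicit lower bound that does not involve the dimension except through $s=p+d$. The bound is optimal to first order in $s$ for $d\ge2$. On the real line, the exponential density is the exact extremal among log-concave densities.

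We have not determined the exact value of the supremum in (19), and our bound does not cover exponents $p\ge1-d$. An extension to those exponents would connect it with Fradelizi's inequality for the arithmetic mean.

## A. Details of the approximation in Lemma 6

Let $\gamma=W^{-1-s}$ be admissible, with $0\in K$. The proof of Lemma 6 in the smooth case does not use integrability over $\mathbb R^d$, so the approximating functions need not be densities. Put

$$\widetilde W_n(x)=\inf_{y}\big(W(y)+n|x-y|\big).$$

These functions are convex, $n$-Lipschitz and at least $w_0$. They increase pointwise to $W$, because $W$ is lower semicontinuous and bounded below. The subgradients of $W$ are bounded on a small closed ball around $0$, so $\widetilde W_n=W$ on that ball for large $n$.

Let $\psi_n$ be a smooth probability density supported in $B(0,n^{-2})$, and define

$$W_n(x)=(\widetilde W_n*\psi_n)(x)+\frac{|x|^2}n,\qquad \gamma_n=W_n^{-1-s}.$$

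Each $W_n$ is smooth and convex, has a bounded Hessian, and satisfies

$$W_n(x)\ge w_0+\frac{|x|^2}{n},\qquad |\nabla W_n(x)|\le n+\frac{2|x|}n .$$

For fixed $n$, the function $\gamma_n$ and its first two derivatives are therefore $O((1+|x|)^{-2})$, as required.

Since $|\widetilde W_n*\psi_n-\widetilde W_n|\le1/n$, we have $\gamma_n\to\gamma$ pointwise. The $\gamma_n$ are bounded by $M$, and for large $n$ they are uniformly Lipschitz on a fixed ball around $0$. Thus

$$|\gamma_n(y)-\gamma_n(0)|\le L\min\{|y|,1\}$$

with $L$ independent of $n$. By dominated convergence, the integrals (12) formed with $\gamma_n$ at $x=0$ converge to $N_0(z)$ for every $z$.

## References

Ball K (1988). "Logarithmically Concave Functions and Sections of Convex Sets in $\mathbb R^n$." *Studia Mathematica*, **88**, 69–84.

Barral Souto J (1938). "El modo y otras medias, casos particulares de una misma expresión matemática." Report No. 3, Cuadernos de Trabajo, Instituto de Biometria, Universidad Nacional de Buenos Aires.

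Bassett R, Deride J (2019). "Maximum a Posteriori Estimators as a Limit of Bayes Estimators." *Mathematical Programming*, **174**, 129–144.

Bobkov SG (2010). "Convex Bodies and Norms Associated to Convex Measures." *Probability Theory and Related Fields*, **147**, 303–332.

Borell C (1975). "Convex Set Functions in $d$-Space." *Periodica Mathematica Hungarica*, **6**, 111–136.

Brascamp HJ, Lieb EH (1976). "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation." *Journal of Functional Analysis*, **22**, 366–389.

Calef MT, Hardin DP (2009). "Riesz $s$-Equilibrium Measures on $d$-Rectifiable Sets as $s$ Approaches $d$." *Potential Analysis*, **30**, 385–401.

Fradelizi M (1997). "Sections of Convex Bodies through Their Centroid." *Archiv der Mathematik*, **69**, 515–522.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**, 1–22.

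Gardner RJ (2002). "The Brunn–Minkowski Inequality." *Bulletin of the American Mathematical Society*, **39**, 355–405.

Langharst D (2026). "Convexity of Radial Mean Bodies via an Extension of Ball's Bodies." arXiv:2603.14134.

Moszyńska M (2000). "Looking for Selectors of Star Bodies." *Geometriae Dedicata*, **81**, 131–147.

O'Hara J (2012). "Renormalization of Potentials and Generalized Centers." *Advances in Applied Mathematics*, **48**, 365–392.

Rockafellar RT (1970). *Convex Analysis.* Princeton University Press, Princeton.

Welk M (n.d.). "Extended Order-p Means and Modes of Continuous Densities." Manuscript for the *Austrian Journal of Statistics*.

Welk M, Weickert J (2019). "PDE Evolutions for M-Smoothers: From Common Myths to Robust Numerics." In *Scale Space and Variational Methods in Computer Vision*, volume 11603 of *Lecture Notes in Computer Science*. Springer, Cham.

Welk M, Weickert J (2021). "PDE Evolutions for M-Smoothers in One, Two, and Three Dimensions." *Journal of Mathematical Imaging and Vision*, **63**(2), 157–185.
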